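# Stochastic Multi-Armed Bandits with Any Number of Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the optimal regret of stochastic multi-armed bandits in which each reward comes with $q$ jointly normal control variates of known mean and unknown covariance. A sub-optimal arm is sampled only about $\log T$ times, so even a moderate $q$ makes the usual regression estimator costly. We show that this estimator discards a second, independent $t$-statistic, and we develop an algorithm named UCB-TB that uses both. Its regret is at most $\sum_i\Delta_i\,n_{i,q}(\log T)+O(1)$, where $n_{i,q}$ is the inverse of an explicit function and the remainder is bounded uniformly in $T$ and $q$. A lower bound shows that the leading term is optimal, with its constant, for every growth rate of $q$ with $T$. Optimality is in the worst case over instances with given means, variances and correlations. For $q=1$, our bound reduces the best known remainder from $O((\log T)^{5/6})$ to $O(1)$.

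## 1 Introduction

In a stochastic Multi-Armed Bandits (MAB) problem, a learner keeps sampling an arm until the data show that it is not the best one. Side information that speeds up this decision reduces regret. A Control Variate (CV) is one kind of side information: a variable that is observed with the reward, is correlated with it, and has a known mean. Examples are the size of a job whose service time is measured, and the fading level of a channel whose throughput is measured.

Verma and Hanawal (2021) introduced bandits with CVs and the algorithm UCB-CV. For jointly normal rewards and $q$ CVs per arm, their main theorem states the regret bound

$$
\sum_{i\ne i^\star}\left(\frac{4V_T^2\,C_{T,i,q}\,(1-\rho_i^2)\sigma_i^2}{\Delta_i}+\Big(1+\frac{\pi^2}{3}\Big)\Delta_i\right).
$$

Here $\Delta_i$, $\sigma_i^2$ and $\rho_i$ are the gap, variance and multiple correlation coefficient of arm $i$. The factor $V_T$ is a $t$-quantile, and $C_{T,i,q}$ is an expectation that involves the algorithm's own number of pulls. The dependence on $q$ is left unresolved (see their Remarks 2 and 3).

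The best later bound that we know of is due to Ji et al. (2026, Corollary 1). For one CV per arm, they obtain

$$
\sum_{i\neq i^\star}\frac{2\Delta_i\log T}{\log\big(1+\Delta_i^2/((1-\rho_i^2)\sigma_i^2)\big)}+O\big((\log T)^{5/6}\big),\tag{1}
$$

and they prove that the leading constant is optimal.

Applications often supply many CVs, such as all the recorded attributes of a job. Since $\log T<14$ for a million rounds, ten or twenty CVs are already comparable with $\log T$. The cost of learning their coefficients is then of the same order as the regret. We determine this cost. Our contributions are the following.

- In Section 4, we develop Upper Confidence Bounds with Two Blocks (UCB-TB). It has no tuning parameter, does not need the horizon, and uses five initial pulls per arm for any $q$.
- Theorem 1 gives a finite-time regret bound for every $q$. For each fixed $q$, it yields (1) with remainder $O(1)$. Its leading term never exceeds the optimal one for bandits without CVs, however large $q$ is.
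- In Section 5, we prove a matching lower bound for every sequence $q=q_T$. This gives the exact regret constant as a function of $\lim q_T/\log T$.

### 1.1 Related Work

**Unknown variances:** Burnetas and Katehakis (1996) extended the lower bound of Lai and Robbins (1985) to normal arms with unknown variances. Honda and Takemura (2014) and Cowan et al. (2018) attained it. The statistic that we use within each block, including its correction of two degrees of freedom, is that of Cowan et al.

**Control variates in bandits:** The model of Verma and Hanawal has been extended to parameterized bandits (Verma et al., 2023) and to CVs that are only sometimes observed (Verma et al., 2026). Ji et al. (2026) allow the mean of the CV to be estimated from offline data. A known mean corresponds to unlimited offline data, and it is the only case that we treat.

**Inference with covariates of known mean:** The loss caused by estimating CV coefficients is classical (Lavenberg and Welch, 1981; Nelson, 1990). Marden and Perlman (1980) studied invariant tests in this model, and Brown (1990) showed that the least squares intercept can be inadmissible. Combining two orthogonal blocks with different noise levels resembles the recovery of inter-block information (Yates, 1940). Our lower bound uses an explicit form of the Hunt–Stein reduction by triangular matrices, which Giri, Kiefer and Stein (1963) applied to Hotelling's test.

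## 2 Variance Reduction with Many Control Variates

Consider $n$ independent samples of a reward and its CVs. Let $\mathbf X\in\mathbb R^n$ contain the rewards, and let $\mathbf W$ be the $n\times q$ matrix of CVs with their known means subtracted. Put $s^2=(1-\rho^2)\sigma^2$ and $\tau=\rho\sigma$. Joint normality gives

$$
\mathbf W=\mathbf ZB,\qquad \mathbf X=\mu\mathbf 1+\mathbf Z\theta+s\boldsymbol\eta,\qquad |\theta|=\tau,\tag{2}
$$

where $B$ is invertible and all entries of $\mathbf Z$ and $\boldsymbol\eta$ are independent standard normals.

Let $P_1$ be the orthogonal projection onto the column space of $\mathbf W$, and let $P_2=I-P_1$. We call their ranges the two *blocks*. Their dimensions are almost surely $d_1=\min(n,q)$ and $d_2=n-d_1$. For each block with $d_b\ge1$, define

$$
h_b=|P_b\mathbf 1|^2,\qquad \hat\mu_b=\frac{\mathbf 1^\top P_b\mathbf X}{h_b},\qquad S_b=|P_b(\mathbf X-\hat\mu_b\mathbf 1)|^2 .
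$$

The classical CV estimator, which is the least squares intercept, equals $\hat\mu_2$. It removes the noise $\mathbf Z\theta$ by giving up $q$ dimensions. The first block still carries information about $\mu$, although it is noisier. The average noise variances per dimension in the two blocks are

$$
v_1=s^2+\tau^2n/d_1,\qquad v_2=s^2 .
$$

## 3 Problem Setting

There are $K\ge2$ arms, each with $q\ge1$ CVs. The reward and CVs of arm $i$ are jointly normal with an unknown nonsingular covariance matrix. The reward has mean $\mu_i$, variance $\sigma_i^2$, and multiple correlation $\rho_i\in[0,1)$ with the CVs. We write $s_i^2=(1-\rho_i^2)\sigma_i^2$. The learner knows only the means of the CVs.

> **MAB-CV problem.** In round $t$:
> 1. **Learner** chooses an arm $I_t$ from the past observations.
> 2. **Environment** draws a fresh reward and CV vector from that arm.
> 3. **Feedback and Regret:** The learner sees both and loses $\Delta_{I_t}$.

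Here $i^\star$ is a fixed arm with the largest mean and $\Delta_i=\mu_{i^\star}-\mu_i$. If $N_i(T)$ is the number of pulls of arm $i$ in $T$ rounds, the regret is

$$
\mathfrak R_T=\sum_{i}\Delta_i\,\mathbb E[N_i(T)].
$$

As usual, we may assume that each arm has its own independent sequence of samples, revealed in order. The letters $C,c$ denote positive universal constants that may change from line to line. We drop the arm index when only one arm is involved.

## 4 Arms with Any Number of Normal Control Variates

We measure the evidence in block $b$ that the mean is below $m$ by

$$
\ell_{n,b}(m)=\frac{d_b-2}{2}\log\left(1+\frac{h_b\,(m-\hat\mu_b)_+^2}{S_b}\right)\quad\text{if }d_b\ge3,
$$

and we set $\ell_{n,b}=0$ otherwise. Let $r_b=|P_b(\mathbf X-\mu\mathbf 1)|$ and $z_b=\sqrt{h_b}\,(\mu-\hat\mu_b)/r_b$. Then $S_b=r_b^2(1-z_b^2)$, so for $d_b\ge 3$ and every real $\delta$,

$$
\ell_{n,b}(\mu+\delta)=\frac{d_b-2}{2}\log\left(1+\frac{(\delta\sqrt{h_b}/r_b+z_b)_+^2}{1-z_b^2}\right).\tag{3}
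$$

Our first result gives the joint law of these quantities. In particular, the two statistics are independent at the true mean. The proof is in Appendix B.

**Lemma 1.** *For fixed $n$, the objects $(h_1,h_2),r_1,r_2,z_1,z_2$ are independent, where an empty block is omitted. The variable $z_b$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{d_b}$. Moreover,*

$$
(h_1,h_2)\sim\frac{n\,(A_1,A_2)}{A_1+A_2},\qquad r_1^2\sim(\tau\chi_n+sG)^2+s^2\chi^2_{d_1-1},\qquad r_2^2\sim s^2\chi^2_{d_2},
$$

*where $A_b\sim\chi^2_{d_b}$, $G\sim\mathcal N(0,1)$, and the variables on the right are independent.*

### 4.1 Algorithm: UCB-TB

We add the evidence of the two blocks. Since $\hat\mu_1$ need not converge as $n\to\infty$, the second block gets a veto once it is the larger one. For $n\ge5$, define

$$
\ell_n(m)=\begin{cases}0,& \text{if } n>2q\text{ and }m\le\hat\mu_2,\\ \ell_{n,1}(m)+\ell_{n,2}(m),&\text{otherwise,}\end{cases}
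\qquad U_n(t)=\sup\{m:\ell_n(m)\le\log t\}.
$$

The function $\ell_n$ is nondecreasing, left-continuous and unbounded above. Hence $U_n(t)$ can be found by bisection, and

$$
U_n(t)\ge m\iff \ell_n(m)\le\log t.\tag{4}
$$

For $n\le q$, this is the index of Cowan et al. (2018).

> **UCB-TB**
> 1. **Input:** $K$, $q$ and the means of the CVs.
> 2. Pull every arm five times.
> 3. **For** $t=5K+1,5K+2,\dots$: compute $U_{N_i(t-1)}(t)$ from the samples of each arm $i$, and pull an arm with the largest value.

### 4.2 Analysis of UCB-TB

For $\delta>0$, let $f_\delta(v)=\frac12\log(1+\delta^2/v)$. We define the *information* in $n\ge 0$ samples, with $n$ real, as $d_1f_\delta(v_1)+d_2f_\delta(v_2)$. Explicitly,

$$
J_\delta(n)=\begin{cases}\dfrac n2\log\Big(1+\dfrac{\delta^2}{\sigma^2}\Big),&n\le q,\\[3mm]
\dfrac{n-q}2\log\Big(1+\dfrac{\delta^2}{(1-\rho^2)\sigma^2}\Big)+\dfrac q2\log\Big(1+\dfrac{\delta^2}{(1-\rho^2+\rho^2n/q)\sigma^2}\Big),&n\ge q.\end{cases}\tag{5}
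$$

**Lemma 2.** *Let $D=f_\delta(s^2)$ and $D^0=f_\delta(\sigma^2)$.*

1. *$J_\delta$ is convex and $D^0\le J_\delta'\le D$. For $n>q$, we have $J_\delta'(n)\ge\max(D^0,D-D^0)\ge D/2$.*
2. *For $L\ge0$, we have $L/D\le J_\delta^{-1}(L)\le\min\{L/D^0,\ q+L/D\}$.*
3. *If $\delta\le\delta'$, then $J_\delta\ge(\delta/\delta')^2J_{\delta'}$.*

The next two results control the optimal arm and a sub-optimal arm, respectively.

**Lemma 3.** *For $\epsilon>0$, let $\Theta_\epsilon=\sup_{n\ge5}\exp\ell_n(\mu-\epsilon)$. Then*

$$
\mathbb E[\Theta_\epsilon]\le C\min\big\{\sqrt q\,(q+s^2/\epsilon^2),\ 1+\sigma^4/\epsilon^4\big\}.
$$

**Lemma 4.** *Let $0<\Delta/2\le\delta\le\Delta$ and $L,x\ge0$. Then*

$$
\sum_{n\ge6}\mathbb P\big\{\ell_n(\mu+\delta)\le L\ \text{ or }\ \ell_n(\mu+\Delta/2)\le x\big\}\le1+J_\delta^{-1}\big(L+C+(8x-L/2)_+\big).
$$

For a sub-optimal arm $i$, let $n_{i,q}$ be the inverse of (5) with $(\delta,\sigma,\rho)=(\Delta_i,\sigma_i,\rho_i)$. Let $D_i$ and $D_i^0$ be the corresponding values of $D$ and $D^0$. We now state our main result. It is proved in Appendix C, together with Lemmas 3 and 4.

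**Theorem 1.** *For $\Delta_i>0$, let*

$$
H_i=2+\min\big\{\sqrt q\,(q+s_{i^\star}^2/\Delta_i^2),\ \sigma_{i^\star}^4/\Delta_i^4\big\}.
$$

*There is a universal constant $C$ such that, for every $q$, every instance and every $T\ge1$, the regret of UCB-TB satisfies*

$$
\mathfrak R_T\le\sum_{i:\Delta_i>0}\Delta_i\Big(n_{i,q}\big(\log T+C\log H_i\big)+CH_i\Big).
$$

*In particular,*

$$
\mathfrak R_T\le\sum_{i:\Delta_i>0}\Delta_i\,n_{i,q}(\log T)+O(1),
$$

*where the $O(1)$ term depends only on the gaps and reward variances. It does not depend on $T$, $q$ or the correlations.*

**Remark 1.** By Lemma 2, $\mathfrak R_T\le\sum_i\Delta_i(\log T/D_i+q)+O(1)$. For fixed $q$, this is (1) with a bounded remainder. The same lemma gives $\mathfrak R_T\le\sum_i\Delta_i\log T/D_i^0+O(1)$ uniformly in $q$. The leading term of this second bound is the optimal one without CVs.

**Remark 2.** Keeping only the classical block in (5) would give $q+\log T/D_i$ pulls, and ignoring the CVs would give $\log T/D_i^0$. If $\rho_i>0$ and $q<\log T/D_i^0$, then $n_{i,q}(\log T)$ is strictly smaller than both, because $f_\delta$ is positive and strictly convex. For example, take $\Delta_i=\sigma_i=1$, $\rho_i^2=1/2$, $q=15$ and $T=10^6$. Both alternatives are about $40$, while $n_{i,q}(\log T)\approx33.6$.

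## 5 Lower Bound

We call $\lambda=(\mu_i,\sigma_i,\rho_i)_{i\le K}$ a *profile*. Let $\mathcal P_q(\lambda)$ be the set of instances with this profile and $q$ CVs per arm. The bound of Theorem 1 is the same for all of them.

Fix any sequence $q_T\ge1$, and consider policies that may depend on $T$. We call them *consistent* if $\sup_{\mathcal P_{q_T}(\lambda)}\mathfrak R_T=o(T^a)$ for every profile $\lambda$ and every $a>0$. UCB-TB is consistent by Theorem 1.

The next result shows that no test extracts more information than (5) from all instances.

**Lemma 5.** *Fix $\mu,\sigma,\rho$ and $\delta>0$. Take a sequence of pairs $(n,q)$ with $n\to\infty$ and $q/n\to\beta\in[0,\infty]$. There are priors on $(\theta,B)$, with $|\theta|=\tau$ and $B$ invertible, that have the following property. Let $\bar P$ be the resulting mixture law of $(\mathbf X,\mathbf W)$ in (2). Let $\bar Q$ be the same mixture with $(\mu,s^2)$ replaced by $(\mu+\delta,s^2+\delta^2)$. For every fixed $a>0$ and every sequence of $[0,1]$-valued tests $\varphi$,*

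$$
\mathbb E_{\bar Q}[\varphi]\le e^{-J_\delta(n)-an}\ \text{ eventually}\quad\Longrightarrow\quad\mathbb E_{\bar P}[\varphi]\to0 .
$$

**Theorem 2.** *For every sequence $q_T$, all consistent policies and every profile $\lambda$,*

$$
\sup_{\mathcal P_{q_T}(\lambda)}\mathfrak R_T\ge(1-o(1))\sum_{i:\Delta_i>0}\Delta_i\,n_{i,q_T}(\log T).
$$

Both proofs are in Appendix D. The function (5) is continuous and homogeneous of degree one in $(n,q)$. The two theorems and Lemma 2 therefore give the exact regret constant.

**Corollary 1.** *Suppose that $q_T/\log T\to\gamma\in[0,\infty]$. Then $\sup_{\mathcal P_{q_T}(\lambda)}\mathfrak R_T/\log T$ tends to $\sum_{i:\Delta_i>0}\Delta_ic_i(\gamma)$ for UCB-TB, and no consistent policies have a smaller lower limit. Here $c_i(0)=1/D_i$, and $c_i(\gamma)=1/D_i^0$ for $\gamma\ge1/D_i^0$. For the remaining $\gamma$, the value $c_i(\gamma)$ is the unique root $x>\gamma$ of*

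$$
(x-\gamma)D_i+\frac\gamma2\log\left(1+\frac{\Delta_i^2}{(1-\rho_i^2+\rho_i^2x/\gamma)\sigma_i^2}\right)=1 .
$$

**Remark 3.** Any two instances in $\mathcal P_q(\lambda)$ differ by invertible linear maps of the centered CVs of each arm. A policy that is invariant under these maps, such as UCB-TB, has the same regret on all of them. For such policies, Theorem 2 holds at every instance. For arbitrary policies, our hard instances have very ill-conditioned CV covariance matrices. The theorem does not cover a learner who knows these matrices or knows that they are well conditioned.

## 6 Conclusion

We studied normal bandits with an arbitrary number of control variates. To first order, the optimal number of pulls of a sub-optimal arm is the value of $n$ at which (5) reaches $\log T$. UCB-TB exceeds this value by at most a constant in expectation. The full variance reduction is available when $q=o(\log T)$. In the worst case, it disappears for arm $i$ once $q$ reaches $\log T/D_i^0$.

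Our lower bound concerns the leading term only, and we have not optimized the universal constants. Finding the analogue of (5) for well-conditioned CVs, for estimated CV means, or for non-normal distributions remains open.

---

# Appendix

## A Normal Theory and Divergences

We use three standard facts.

**Fact 1.** For $k\ge1$, we have $\mathbb P\{\chi_k^2\notin[k/2,2k]\}\le2e^{-ck}$ and $\mathbb E(\chi_k-\sqrt k)^2\le2$.

**Fact 2** (Bartlett decomposition)**.** A standard normal $n\times q$ matrix is distributed as $OR$, where $O$ is a uniform $n\times n$ orthogonal matrix independent of the $n\times q$ matrix $R$. The entries of $R$ are independent, with $R_{jj}\sim\chi_{n-j+1}$, $R_{jk}\sim\mathcal N(0,1)$ for $j<k$, and $R_{jk}=0$ for $j>k$.

**Fact 3.** The divergence $\mathrm{KL}(P\|Q)$ is jointly convex. It satisfies $\mathbb E_P(\log\frac{dP}{dQ})_+\le\mathrm{KL}(P\|Q)+1$. For every event $A$, it also satisfies $P(A)\log(1/Q(A))\le\mathrm{KL}(P\|Q)+\log2$.

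We also need a quantile coupling of a familiar kind. We prove it with the change of variables of Temme (1979).

**Lemma 6.** *For $k\ge1$ and $G\sim\mathcal N(0,1)$, there is a function $A$ of $G$ such that $A\sim\chi_k^2$ and*

$$
|A-k-\sqrt{2k}\,G|+|k\log(A/k)-\sqrt{2k}\,G|\le C(1+G^2).
$$

*Proof.* For $A\sim\chi^2_k$, put $y=\log(A/k)$, $u=\operatorname{sgn}(y)\sqrt{2(e^y-1-y)}$ and $\zeta=u\sqrt{k/2}$. The map $u\mapsto y$ is a smooth increasing bijection of $\mathbb R$, with $y'(u)=u/(e^y-1)$ and $y'(0)=1$. It satisfies $|y-u|\le Cu^2$, by Taylor's formula near zero and by $|y|\le1+u^2$ elsewhere.

The density of $\zeta$ is proportional to $e^{-\zeta^2/2}y'(u)$. The function $(\log y')'=1/u-ue^y/(e^y-1)^2$ extends continuously to zero and vanishes at $\pm\infty$, so it is bounded. Thus $\log y'$ is $a$-Lipschitz in $\zeta$, with $a=C/\sqrt k$. By the monotone likelihood ratio property, $\zeta$ lies stochastically between $\mathcal N(-a,1)$ and $\mathcal N(a,1)$. The quantile coupling therefore has $|\zeta-G|\le a$.

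Finally, $|ky-\sqrt{2k}\,\zeta|\le C\zeta^2$ and $A-k=ky+\zeta^2$. ∎

## B Missing Proofs involving the Two Blocks

**Proof of Lemma 1.** The statistics are unchanged when $\mathbf 1$, $\mathbf Z$ and $\boldsymbol\eta$ are multiplied on the left by the same orthogonal matrix. The law of $(\mathbf Z,\boldsymbol\eta)$ is invariant under such multiplication. We may therefore replace $\mathbf 1$ by $\sqrt n\,\mathbf g/|\mathbf g|$, where $\mathbf g$ is an independent standard normal vector.

Given $(\mathbf Z,\boldsymbol\eta)$, the variables $A_b=|P_b\mathbf g|^2\sim\chi^2_{d_b}$ and the two directions $P_b\mathbf g/|P_b\mathbf g|$ are independent. Each direction is uniform in its block. This gives the joint law of $(h_1,h_2),z_1,z_2$ and their independence from $(r_1,r_2)$.

The vector $\mathbf Z\theta$ lies in the first block, and its length is distributed as $\tau\chi_n$. Thus $r_1=|\mathbf Z\theta+sP_1\boldsymbol\eta|$ and $r_2=s|P_2\boldsymbol\eta|$. Conditioning on $\mathbf Z$ gives their laws and their independence. ∎

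**Proof of Lemma 2.** The function $f=f_\delta$ is positive, decreasing and convex. For $n>q$,

$$
J_\delta'(n)=f(s^2)+\tau^2f'(s^2+\tau^2n/q).
$$

This is nondecreasing in $n$ and at most $D$. Its limit at $n=q$ is $f(s^2)+\tau^2f'(\sigma^2)$. By convexity of $f$, this limit is at least $D^0$, which is the slope for $n<q$. It is also at least $D-D^0$, because

$$
-vf'(v)=\frac{\delta^2}{2(\delta^2+v)}\le f(v).\tag{6}
$$

This proves part 1. Part 2 follows from $\max\{nD^0,(n-q)D\}\le J_\delta(n)\le nD$. Part 3 follows from $\log(1+ax)\ge a\log(1+x)$ for $a\in[0,1]$ and $x\geq0$. ∎

## C Regret Analysis of UCB-TB

### C.1 The optimal arm

**Proof of Lemma 3.** All statistics in this proof are evaluated at $\mu-\epsilon$. Let

$$
\Psi_b=\mathbb E\big[e^{\ell_{n,b}}\mathbb 1\{\ell_{n,b}>0\}\,\big|\,h_1,h_2,r_1,r_2\big],
$$

which is zero when $d_b\le2$.

Suppose that $d=d_b\ge3$. Put $k=d-2\ge d/3$, $u=\epsilon\sqrt{h_b}/r_b$ and $z_b=\sin\phi$. By Lemma 1, the conditional density of $\phi$ on $(-\pi/2,\pi/2)$ is at most $C\sqrt d\cos^k\phi$. By (3), $\ell_{n,b}>0$ exactly when $\sin\phi>u$. In that case,

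$$
e^{\ell_{n,b}}\cos^k\phi=(1-2u\sin\phi+u^2)^{k/2}\le e^{-(ku\sin\phi)/2}\le e^{-ku^2/4-ku\phi/(2\pi)},
$$

where the last step uses $\sin\phi\ge u/2+\phi/\pi$. Integrating over $0<\phi<\pi/2$ gives

$$
\Psi_b\le C\min\Big\{\sqrt d,\ \frac{e^{-du^2/12}}{u\sqrt d}\Big\}.
$$

By Lemma 1 and Fact 1, both $h_b\ge d_b/4$ and $r_b^2\le4d_bv_b$ hold outside an event of probability $Ce^{-cd_b}$. When they hold, $u\ge x_b/4$ with $x_b=\epsilon/\sqrt{v_b}$. Hence $\alpha_b=(\mathbb E\Psi_b^2)^{1/2}$ satisfies

$$
\alpha_b\le C\sqrt{d_b}\,e^{-cd_b}+C\min\Big\{\sqrt{d_b},\ \frac{e^{-cd_bx_b^2}}{x_b\sqrt{d_b}}\Big\}.\tag{7}
$$

If $n>2q$ and $n\ge5$, then $d_2\ge3$, so the veto applies exactly when $\ell_{n,2}=0$. Therefore

$$
e^{\ell_n}-1\le\mathbb 1\{n\le2q\}\,e^{\ell_{n,1}}\mathbb 1\{\ell_{n,1}>0\}+e^{\ell_{n,1}}e^{\ell_{n,2}}\mathbb 1\{\ell_{n,2}>0\}.
$$

Independence of $z_1,z_2$ and the Cauchy–Schwarz inequality now give

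$$
\mathbb E[\Theta_\epsilon]\le1+\sum_{n\le2q}\alpha_1+\sum_{n>q}(1+\alpha_1)\alpha_2 .
$$

In the first sum, $n/2\le d_1\le n$ and $v_1\le2\sigma^2$. By (7), this sum is at most $C\min\{q^{3/2},1+\sigma^2/\epsilon^2\}$.

In the second sum, $v_1\le2\sigma^2d_2$. So (7) gives

$$
1+\alpha_1\le C\min\Big\{\sqrt q,\ \Big(1+\frac\sigma\epsilon\Big)\sqrt{d_2}\Big\},\qquad
\sum_{n>q}\alpha_2\le C\Big(1+\frac{s^2}{\epsilon^2}\Big),\qquad
\sum_{n>q}\sqrt{d_2}\,\alpha_2\le C\Big(1+\frac{s^3}{\epsilon^3}\Big).
$$

Taking the first entry of each minimum proves the first bound of the lemma. Taking the second entry and using $s\le\sigma$ proves the other. ∎

### C.2 A sub-optimal arm

We bound $\ell_n$ from below by its information, a centered normal term and a remainder with bounded moments. The normal term will average out, which is why Theorem 1 has no term of order $\sqrt{\log T}$.

In this subsection, $G$ is a standard normal vector in $\mathbb R^{10}$. The letter $M$ denotes a quantity of the form $C(1+|G|)^C$, where the universal constant may change from line to line.

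**Lemma 7.** *There are functions $V_\delta:[0,\infty)\to[0,\infty)$ with $V_\delta(0)=0$ and*

$$
|V_\delta(n)-V_\delta(n')|\le C\min\{|n-n'|,\ |J_\delta(n)-J_\delta(n')|\}\tag{8}
$$

*such that the following holds. For each integer $n\ge6$, the random function $\ell_n$ can be realized as a function of $G$ so that, for all $\delta>0$,*

$$
\ell_n(\mu+\delta)\ge J_\delta(n-6)-\sqrt{V_\delta(n)}\;g_{n,\delta}-M.\tag{9}
$$

*Here $g_{n,\delta}$ is the inner product of $G$ with a deterministic unit vector.*

*Proof.* **Step 1: coupling.** We realize the variables of Lemma 1 using Lemma 6, with $\chi_0^2=0$:

- $G_1,G_2$ generate $A_1,A_2$.
- $G_3,G_4,G_5$ generate the three variables in $r_1^2$, in the order written.
- $G_6$ generates $r_2^2$.
- $z_b=G_{6+b}/(G_{6+b}^2+A_b')^{1/2}$, where $G_{8+b}$ generates $A_b'\sim\chi^2_{d_b-1}$.

Define the independent normal variables

$$
\Lambda_0=\frac{d_2\sqrt{2d_1}\,G_1-d_1\sqrt{2d_2}\,G_2}{n},\quad
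\Lambda_1=\frac{\tau^2\sqrt{2n}\,G_3+2\tau s\sqrt n\,G_4+s^2\sqrt{2d_1}\,G_5}{v_1},\quad
\Lambda_2=\sqrt{2d_2}\,G_6 .
$$

Their variances are $2d_1d_2/n$, $\ 2(n\sigma^4-d_2s^4)/v_1^2\le2d_1$, and $2d_2$. Thus $Y_1=(\Lambda_0-\Lambda_1)/2$ and $Y_2=-(\Lambda_0+\Lambda_2)/2$ satisfy $\operatorname{Var}Y_b\le d_b$, and so $|Y_b|\le\sqrt{d_b}\,|G|$.

Lemma 6 implies $|\sqrt A-\sqrt k|\le M$ for each coupled $A\sim\chi^2_k$. Since $v_1\ge\sigma^2$, it also implies $|r_b^2/v_b-d_b-\Lambda_b|\le M$.

Write $\sqrt{h_b}/r_b=e^{y_b}/\sqrt{v_b}$, so that

$$
2y_b=\log\frac{A_b}{d_b}-\log\frac{A_1+A_2}{n}-\log\frac{r_b^2}{d_bv_b}.
$$

Apply Lemma 6 to the first term. For the other two, first use $\log w\le w-1$. This gives

$$
y_b\ge\tilde y_b:=(Y_b-M)/d_b,\qquad d_b\tilde y_b^2\le M.\tag{10}
$$

Next,

$$
|\sqrt{d_b}\,z_b-G_{6+b}|=|z_b|\,\big|\sqrt{d_b}-(G_{6+b}^2+A_b')^{1/2}\big|\le|z_b|M.
$$

Using $|z_b|\le1$ gives $\sqrt{d_b}\,|z_b|\le M$. Substituting this back gives

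$$
|d_bz_b-\sqrt{d_b}\,G_{6+b}|\le M,\qquad d_bz_b^2\le M.\tag{11}
$$

**Step 2: expansion.** Let $\psi(x)=\frac12\log(1+x_+^2)$ and $F(y,z)=\psi(w+z)$, where $w=\delta e^y/\sqrt{v_b}$ and $|z|\le1$. The function $\psi$ is continuously differentiable. For $x\neq0$, it satisfies $|\psi'(x)|(1+x_+)+|\psi''(x)|(1+x_+)^2\le C$.

Since $0<w\le1+(w+z)_+$, the derivatives $F_{yy}=\psi''w^2+\psi'w$, $F_{yz}=\psi''w$ and $F_{zz}=\psi''$ are bounded by a universal constant. With $p_b=\delta^2/(\delta^2+v_b)$, Taylor's formula gives

$$
F(y,z)\ge f_\delta(v_b)+p_by+\sqrt{p_b(1-p_b)}\,z-C(y^2+z^2).
$$

Let $k_b=(d_b-2)_+$. By (3) and monotonicity in $y$, we have $\ell_{n,b}(\mu+\delta)\ge k_bF(\tilde y_b,z_b)$. Replacing $k_b$ by $d_b$ in the linear terms costs at most $M$. So (10) and (11) give

$$
\ell_{n,b}(\mu+\delta)\ge k_bf_\delta(v_b)+\Gamma_b-M,\qquad \Gamma_b=p_bY_b+\sqrt{d_bp_b(1-p_b)}\,G_{6+b}.\tag{12}
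$$

By (6), $\operatorname{Var}\Gamma_b\le d_bp_b\le2d_bf_\delta(v_b)$.

**Step 3: the deterministic term.** We have

$$
J_\delta(n)-\sum_bk_bf_\delta(v_b)\le2D^0+\min(2,d_2)D.
$$

Lemma 2 gives $J_\delta(n)-J_\delta(n-2)\ge\min(2,d_2)(D-D^0)$ and $J_\delta(n-2)-J_\delta(n-6)\ge4D^0$. Hence $\sum_bk_bf_\delta(v_b)\ge J_\delta(n-6)$.

When the veto does not apply, summing (12) proves (9) with $V_\delta(n)=\operatorname{Var}(\Gamma_1+\Gamma_2)$.

When it applies, $n<2d_2$, $k_2\ge d_2/3$ and $\ell_{n,2}(\mu+\delta)=0$. Then (12) gives $d_2D/3\le\sqrt{2d_2D}\,|G|+M$, so $nD\le M$. Both $J_\delta(n)$ and $V_\delta(n)$ are at most $CnD$. After enlarging $M$, the right side of (9) is negative, so (9) holds in this case too.

**Step 4: the variance.** Explicitly,

$$
V_\delta(n)=\frac{d_1d_2}{2n}(p_1-p_2)^2+\frac{p_1^2}{2}\cdot\frac{n\sigma^4-d_2s^4}{v_1^2}+\frac{d_2p_2^2}{2}+\sum_bd_bp_b(1-p_b).
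$$

This formula defines a continuous function of real $n$. For $n\le q$, it equals $n(p_1-p_1^2/2)$, where $p_1\le\min(1,2D^0)$ is constant.

For $n>q$, we have $p_1\le p_2$, $\ 0\le v_1'\le v_1/n$ and $|p_1'|\le p_1/n$. The factors $d_1d_2/n$ and $(n\sigma^4-d_2s^4)/v_1^2$ are at most $n$, and their derivatives are at most $3$ in absolute value. Therefore $|V_\delta'|\le Cp_2$. Finally, $p_2\le\min(1,2D)\le\min(1,4J_\delta')$ by (6) and Lemma 2. This proves (8). ∎

**Proof of Lemma 4.** Fix $n\ge6$ and use the realization of Lemma 7. Write

$$
j=J_\delta(n-6),\qquad g=g_{n,\delta},\qquad a=\sqrt{V_\delta(n)},\qquad a_*=\sqrt{V_\delta(J_\delta^{-1}(L))}.
$$

By (8), $a_*^2\le CL$ and $|a^2-a_*^2|\le C(|j-L|+1)$.

Suppose first that $\ell_n(\mu+\delta)\le L$. Then $j-L\le ag+M$ by (9). We claim that

$$
j-L\le a_*g+M.
$$

This is clear if $j-L\le a_*g$. Otherwise $|j-L|\le(a+a_*)|g|+M$, and so

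$$
|a-a_*|(a+a_*)\le C(a+a_*)|g|+M.
$$

It follows that $|a-a_*|\le M$, by division if $a+a_*\ge1$ and trivially if not. This proves the claim.

Suppose next that $\ell_n(\mu+\Delta/2)\le x$. Let $j'=J_{\Delta/2}(n-6)$, which is at least $j/4$ by Lemma 2. By (8) and (9),

$$
x\ge j'-M\sqrt{j'+1}-M\ge j'/2-M.
$$

Hence $j\le8x+M$.

Since $a_*^2\le CL$, we also have $L+a_*g\ge L/2-M$. With a large enough $M$, either event therefore implies

$$
J_\delta(n-6)\le\Xi:=L+a_*g+M+(8x-L/2)_+,
$$

and $\Xi\ge0$ always.

The number $a_*$ does not depend on $n$. By rotation invariance, the law of $(g,|G|)$ does not depend on $n$ either. So $\Xi$ has the same law for all $n$, and the sum in the lemma is at most $1+\mathbb E[J_\delta^{-1}(\Xi)]$. The function $J_\delta^{-1}$ is concave, $\mathbb E g=0$ and $\mathbb EM\le C$. Jensen's inequality finishes the proof. ∎

### C.3 Proof of Theorem 1

Fix a sub-optimal arm $i$. Put $\Delta=\Delta_i$, $L=\log T$, $\epsilon=\Delta/(L+2)$ and $\delta=\Delta-\epsilon$. Below, $\Theta$ refers to arm $i^\star$, while $\ell_n$ and $J$ refer to arm $i$.

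Suppose that arm $i$ has $n$ samples and is pulled in a round $t$ with $5K<t\le T$. Its index is then at least that of $i^\star$. Applying (4) to both arms gives two implications:

- If $t\ge\Theta_\epsilon$, then $\ell_n(\mu_i+\delta)\le L$.
- If $\Theta_{\Delta/2}\le t<\Theta_\epsilon$, then $\ell_n(\mu_i+\Delta/2)\le\log\Theta_\epsilon$.

Each value of $n$ occurs at most once among the pulls of arm $i$. Hence

$$
N_i(T)\le6+\Theta_{\Delta/2}+\sum_{n\ge6}\mathbb 1\{\ell_n(\mu_i+\delta)\le L\ \text{ or }\ \ell_n(\mu_i+\Delta/2)\le\log\Theta_\epsilon\}.
$$

The variable $\Theta_\epsilon$ is independent of the sample sequence of arm $i$. We condition on it, apply Lemma 4, and use Jensen's inequality:

$$
\mathbb E[N_i(T)]\le7+\mathbb E[\Theta_{\Delta/2}]+J_\delta^{-1}\Big(L+C+\mathbb E(8\log\Theta_\epsilon-L/2)_+\Big).
$$

Lemma 3 gives $\mathbb E[\Theta_{\Delta/2}]\le CH_i$ and $\mathbb E[\Theta_\epsilon]\le C(L+2)^4H_i$. Since $H_i\ge2$,

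$$
\mathbb E(8\log\Theta_\epsilon-L/2)_+\le8\log\big(1+e^{-L/16}\,\mathbb E[\Theta_\epsilon]\big)\le C\log H_i .
$$

Lemma 2 gives $J_\delta^{-1}(y)\le n_{i,q}(y\Delta^2/\delta^2)$, and $\Delta^2/\delta^2\le1+3/(L+1)$. Therefore

$$
\mathbb E[N_i(T)]\le n_{i,q}(L+C\log H_i)+CH_i .
$$

Multiplying by $\Delta_i$ and summing proves the first bound. The second follows from $n_{i,q}(L+y)\le n_{i,q}(L)+y/D_i^0$ and $H_i\le2+\sigma_{i^\star}^4/\Delta_i^4$. ∎

## D Proof of the Lower Bound

In this appendix, constants in $O(\cdot)$ may depend on the fixed profile and on $\delta$.

### D.1 Proof of Lemma 5

We draw $\theta$ and $B$ independently. By Fact 2 and rotation invariance of the noise, under $\bar P$ we may write

$$
\mathbf W=ORB,\qquad\mathbf X=\mu\mathbf 1+O\xi,\qquad\xi=R\theta+s\boldsymbol\eta,
$$

with $O,R,B,\theta,\boldsymbol\eta$ independent. The prior on $B$ will hide $R$. The prior on $\theta$ will make $\xi$ close to a normal vector with constant variance in each block.

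**Step 1: the prior on $B$.** Let row $j$ of $B$ be $B_j=e^{u_j}\mathbf g_j$. Here $\mathbf g_j\sim\mathcal N(0,I_q)$ and $u_j$ is uniform on $[-(2j+1)m,-2jm]$, all independently, and $m$ is a large parameter. The matrix $B$ is almost surely invertible.

Fix $R$. For $j\le d_1$, row $j$ of $RB$ is $R_{jj}B_j+\sum_{k>j}R_{jk}B_k$. All other rows vanish. Condition on $(u_k,\mathbf g_k)_{k>j}$, and note that $u_k\le u_j-m$ for $k>j$. The total variation distance between the conditional law of row $j$ and the law of $B_j$ is at most

$$
\frac{e^{-m}}{R_{jj}}\sum_{k>j}|R_{jk}|\,|\mathbf g_k|+\frac{|\log R_{jj}|}{m}.
$$

The first term pays for removing the shift of the normal vector $\mathbf g_j$. The second pays for translating $u_j$ by $\log R_{jj}$.

Apply this bound from the last row upward. The distance between the law of $RB$ given $R$ and a law $\nu_m$ that does not depend on $R$ tends to zero as $m\to\infty$. By dominated convergence, we can choose $m=m(n,q)$ so that its average over $R$ is at most $e^{-n^2}$.

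Replacing $RB$ by an independent draw from $\nu_m$ thus changes each of $\bar P$ and $\bar Q$ by at most $e^{-n^2}$. After this replacement, the data are obtained by a common randomization from $(O,y)$, where

$$
y=O^\top(\mathbf X-(\mu+\delta)\mathbf 1).
$$

Let $P$ and $Q$ be the two laws of $(O,y)$, and let $w=O^\top\mathbf 1$. Under $P$, we have $y=\xi-\delta w$. Under $Q$, the vector $y$ is independent of $O$ and distributed as $\xi+\delta\boldsymbol\eta'$, where $\boldsymbol\eta'$ is a fresh standard normal vector.

**Step 2: the prior on $\theta$.** Let $\Sigma=\operatorname{diag}(v_1I_{d_1},v_2I_{d_2})$. We construct a prior on the sphere $|\theta|=\tau$ for which

$$
\mathrm{KL}\big(\mathrm{Law}(\xi)\,\|\,\mathcal N(0,\Sigma)\big)=o(n).\tag{13}
$$

If $\tau=0$, the divergence is zero. For $\tau>0$, we distinguish three cases.

*Case $\beta=0$.* Take $\theta=\tau e_1$, where $e_j$ is the $j$th coordinate vector. Given $R$, we have $\xi\sim\mathcal N(\tau R_{11}e_1,s^2I)$. By convexity, the divergence is at most

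$$
\frac{\tau^2n}{2v_1}+\frac q2\log\frac{v_1}{s^2}\le\frac q2\Big(1+\log\Big(1+\frac{\tau^2n}{s^2q}\Big)\Big)=o(n).
$$

*Case $\beta\ge1$.* Take $\theta=\tau e_q$. The coordinates of $\xi$ are independent, and those with $j<q$ are $\mathcal N(0,\sigma^2)$. If $n<q$, the divergence is zero. Along the remaining pairs, $n-q=o(n)$ and $v_1\to\sigma^2$. The coordinates $j<q$ then contribute $o(n)$, coordinate $q$ contributes $O(n-q+1)$, and the others contribute zero.

*Case $0<\beta<1$.* Put $\kappa=\tau^2n/q$ and $a_j=\kappa(q-j+1)/(n-j+1)$ for $1\le j\le q+1$. Thus $a_1=\tau^2$ and $a_{q+1}=0$. Uniformly for $j\le q$,

$$
b_j:=a_j-a_{j+1}=\frac{\kappa(n-q)}{(n-j+1)(n-j)}=O(1/n),\qquad (n-j+1)b_j+a_{j+1}=\kappa.\tag{14}
$$

Draw $\tilde\theta_j\sim\mathcal N(0,b_j)$ independently, and set $\theta=\tau\tilde\theta/|\tilde\theta|$. Each sum $\sum_{k>j}\tilde\theta_k^2$ has mean $a_{j+1}$ and variance $O(1/n)$. Normalization changes this sum by at most $\big||\tilde\theta|^2-\tau^2\big|$. Consequently, uniformly in $j$,

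$$
\mathbb E|\theta-\tilde\theta|^2=O(1/n),\qquad\mathbb E\Big(\sum_{k>j}\theta_k^2-a_{j+1}\Big)^2=O(1/n).\tag{15}
$$

The last $n-q$ coordinates of $\xi$ are independent of the others and have exactly the required law. Given $\tilde\theta$ and the diagonal of $R$, the first $q$ coordinates are independent. We compare them with conditionally independent variables $\xi'_j$:

$$
\xi_j\sim\mathcal N\Big(R_{jj}\theta_j,\ s^2+\sum_{k>j}\theta_k^2\Big),\qquad
\xi_j'\sim\mathcal N\big(\sqrt{n-j+1}\,\tilde\theta_j,\ s^2+a_{j+1}\big).
$$

By (14), the $\xi_j'$ are unconditionally independent with law $\mathcal N(0,v_1)$. All the conditional variances lie in $[s^2,\sigma^2]$. By convexity, the divergence in (13) is therefore at most

$$
O(1)\sum_{j\le q}\mathbb E\Big[\big(R_{jj}\theta_j-\sqrt{n-j+1}\,\tilde\theta_j\big)^2+\Big(\sum_{k>j}\theta_k^2-a_{j+1}\Big)^2\Big].
$$

By Fact 1, the first squares contribute at most $4\tau^2+2n\,\mathbb E|\theta-\tilde\theta|^2$ to the sum. By (15), the whole expression is $O(1)$. This proves (13).

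**Step 3: the likelihood ratio.** Let $p$ and $\tilde p$ be the densities of $\xi$ and $\xi+\delta\boldsymbol\eta'$. Let $\phi_0$ and $\phi_1$ be those of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma+\delta^2I)$. Under $P$,

$$
\log\frac{dP}{dQ}=\log\frac{p(\xi)}{\phi_0(\xi)}+\log\frac{\phi_0(\xi)}{\phi_1(y)}+\log\frac{\phi_1(y)}{\tilde p(y)}.
$$

The positive part of the first term has expectation $o(n)$, by (13) and Fact 3.

The first $d_1$ columns of $O$ span the first block. In the notation of Lemma 1, the second term therefore equals

$$
J_\delta(n)+\frac12\sum_b\left(\frac{r_b^2+2\delta r_b\sqrt{h_b}\,z_b+\delta^2h_b}{v_b+\delta^2}-\frac{r_b^2}{v_b}\right).
$$

By that lemma, $r_b^2/v_b$ and $h_b$ have mean $d_b$ and variance $O(n)$. Also, $r_b\sqrt{h_b}\,z_b$ has second moment $d_bv_b$. So the second term is $J_\delta(n)+O_P(\sqrt n)$.

Let $A$ be the event that the third term exceeds $\sqrt n$. It depends only on $y$, and Markov's inequality gives $Q(A)\le e^{-\sqrt n}$. To compare the two marginal laws of $y$, realize $\boldsymbol\eta'$ as $-\chi_nw/\sqrt n$ with an independent $\chi_n$. Given $(R\theta,w,\chi_n)$, both laws are normal with covariance $s^2I$, and their means are at distance $\delta|\chi_n-\sqrt n|$. By Facts 1 and 3, the divergence between the marginal laws is at most $\delta^2/s^2$. Fact 3 then gives $P(A)\to0$.

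Combining the three terms, $P\{\log(dP/dQ)>J_\delta(n)+an/2\}\to0$. For tests as in the lemma, it follows that

$$
\mathbb E_{\bar P}[\varphi]\le o(1)+e^{J_\delta(n)+an/2}\big(e^{-J_\delta(n)-an}+e^{-n^2}\big).
$$

This tends to zero because $J_\delta(n)\le nD$. ∎

### D.2 Proof of Theorem 2

We apply the change of measure of Lai and Robbins (1985) to the mixtures of Lemma 5. Fix $\alpha\in(0,1/3)$ and let $L=\log T$. For each sub-optimal arm, put

$$
m_i=\big\lfloor n_{i,q_T}((1-3\alpha)L)\big\rfloor,\qquad\delta_i=\Delta_i\sqrt{\frac{1-2\alpha}{1-3\alpha}}>\Delta_i .
$$

Lemma 2, applied to arm $i$, shows that $m_i$ is of order $L$ and that

$$
m_i\ge(1-3\alpha)\,n_{i,q_T}(L)-1,\qquad J_{\delta_i}(m_i)\le(1-2\alpha)L.
$$

Any subsequence of horizons has a further subsequence along which every $q_T/m_i$ converges in $[0,\infty]$. It suffices to argue along the latter.

Draw the sub-optimal arms independently from the priors of Lemma 5, with $n=m_i$ and $\delta=\delta_i$. Fix the optimal arms in any way that agrees with $\lambda$. The resulting instance lies in $\mathcal P_{q_T}(\lambda)$.

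The event $\{N_i(T)\le m_i\}$ is determined by the first $m_i$ samples of arm $i$, the sample sequences of the other arms, and the policy's randomization. Integrating out the last two defines a test $\varphi$ on those $m_i$ samples.

Now give arm $i$ the alternative law of Lemma 5. The new instance has a fixed profile $\lambda'$, in which arm $i$ is optimal and every other gap is at least $\delta_i-\Delta_i$. By consistency, for large $T$,

$$
\mathbb E_{\bar Q}[\varphi]\le\frac{\sup_{\mathcal P_{q_T}(\lambda')}\mathfrak R_T}{(\delta_i-\Delta_i)(T-m_i)}\le T^{-1+\alpha}\le e^{-J_{\delta_i}(m_i)-\alpha L}.
$$

Since $L\ge D_i^0m_i$, Lemma 5 shows that $\mathbb P\{N_i(T)\le m_i\}\to0$ under the original prior. The regret averaged over this prior is therefore at least

$$
(1-o(1))\sum_{i:\Delta_i>0}\Delta_im_i\ge(1-3\alpha-o(1))\sum_{i:\Delta_i>0}\Delta_i\,n_{i,q_T}(L).
$$

The supremum over $\mathcal P_{q_T}(\lambda)$ is at least this average. Letting $\alpha\downarrow0$ completes the proof. ∎
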